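\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\title[The Monarch--Schur Theorem at Every Depth]{The Monarch--Schur Theorem at Every Depth: Rerouting, Conormal Limits, and Factorization Length}
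\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yoshizawa's Monarch--Schur theorem determines the largest dimension of the set of products of two block-diagonal matrices separated by a fixed permutation. We determine this dimension for any number $k$ of factors. If each factor has $r$ blocks of size $m$, $n=rm$, and $s$ is the remainder of $m$ modulo $r$, the answer is
\[
\min\bigl\{n^2,\ krm^2-(k-1)\bigl(m^2+s(r-s)\bigr)\bigr\},
\]
with no exceptional triples $(r,m,k)$. One explicit permutation attains it at all depths. For $m\ge r$, so does every sequence of permutations that are optimal for two factors; for $m<r$ this can fail.

As a consequence we find the exact number of factors needed to represent a generic complex $n\times n$ matrix. It is $\lceil (n-1)/(m-1)\rceil$ for $2\le m\le r$. For $m>r$ it is $r+1$ if $r$ divides $m$, and $r+2$ otherwise. In the classical case $n=m^2$ it is $m+1$.
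\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{The Monarch--Schur theorem}
Fix $r,m\ge2$, put $n=rm$, and write $m=qr+s$ with $0\le s<r$. Let $B\subset\R^{n\times n}$ be the algebra of block-diagonal matrices with $r$ blocks of size $m$, and $\GL(B)$ its group of units. Up to a permutation of the rows, a Monarch matrix \cite{Dao} is a product $L_2PL_1$, where $L_1,L_2\in B$ and $P$ is a fixed permutation matrix. Some parameters are redundant, because an invertible element of $B\cap PBP^\top$ can be passed from one factor to the other. Yoshizawa \cite[Theorem~6.3]{Yos} proved that the least possible dimension of this gauge freedom is
\[
\gamma:=r\bigl[s(q+1)^2+(r-s)q^2\bigr]=m^2+s(r-s),
\]
and identified the minimizers $P$, called there \emph{Monarch permutations}.

\subsection{Deep Monarch products}
For $k\ge2$ and a sequence $\bP=(P_1,\dots,P_{k-1})$ of permutation matrices, put
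\[
\Phi_\bP(L_1,\dots,L_k)=L_kP_{k-1}L_{k-1}\cdots P_1L_1,\qquad \mM_\bP=\Phi_\bP\bigl(\GL(B)^k\bigr).
\]
The dimension of $\mM_\bP$ is the maximal, equivalently the generic, rank of $D\Phi_\bP$. Subtracting one gauge for each pair of adjacent factors suggests that its best value is
\[
e_k:=krm^2-(k-1)\gamma
\]
until this number exceeds $n^2$. Our purpose is to prove this.

These products are the higher-order group-and-shuffle matrices of Gorbunov et al.\ \cite{GS}. They showed that $1+\lceil\log_mr\rceil$ factors are necessary and sufficient for the product to have no forced zero entries. Related factorizations of unitary matrices have been obtained by elimination. Clements et al.\ \cite{Cle} use $n$ layers of $2\times2$ blocks, and Kumar and Dhand \cite{KD} treat larger modules. For $r=m$, Chen and Yu \cite[Theorem~4]{CY} factor every unitary matrix with $2^{\lceil\log_2m\rceil+1}-1$ factors, a number between $2m-1$ and $4m-5$, and observe that this is optimal up to a constant multiple. Generic factorization lengths and dimensions of product varieties are known for other structures, such as Toeplitz and Hankel matrices, through the work of Ye and Lim \cite{YL} and of Ju and Kim \cite{JK}. As in those papers, we work with the differential of the multiplication map. We know of no earlier determination of $\max_\bP\dim\mM_\bP$ for general $r,m$ and $k\ge3$.

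\subsection{Rerouting and conormal limits}
For two factors the rank of $D\Phi_\bP$ is constant, so it can be read off at the identity. For more factors the rank varies. At the identity it counts the ordered pairs of indices that share a block in some factor. When $r=m$ and $k=m+1$ we have $e_k=n^2$, and full rank at the identity would require the blocks to form an affine plane of order $m$. No such plane exists for $m=6$ or for infinitely many other $m$ \cite{BR}.

Two devices replace the missing designs. The first is to add indices in stages. For each new index, the earlier ones may be rerouted through the blocks in a different way, so a design problem becomes a flow problem. This is in the spirit of the specialization arguments used for secant varieties \cite{AH,AOP}, and it uses the classical link between generic rank and disjoint paths \cite{Lin}. The second is to replace the annihilator of the tangent space, after each layer, by a simpler limit in the Grassmannian. For $m\le r$, the first device handles $r$ layers and the second handles all later ones.

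\subsection{Summary of results}
The main result is Theorem~\ref{thm:main}. Its case $k=2$ is the Monarch--Schur theorem.

\emph{Dimension and optimal permutations:}
\begin{enumerate}[label=(\roman*)]
\item (Theorem~\ref{thm:main}(a)) For all $r,m,k\ge2$,
\[
\max_\bP\dim\mM_\bP=\min\{n^2,e_k\}.
\]
The maximum is attained by repeating one explicit permutation, independent of $k$.
\item (Theorem~\ref{thm:main}(b),(c)) If $m\ge r$, every sequence of Monarch permutations is optimal, and for $k\le r+1$ no other sequence is. If $m<r$, a sequence of Monarch permutations need not be optimal (Example~\ref{ex:bad}).
\end{enumerate}

\emph{Factorization length:}
\begin{enumerate}[resume,label=(\roman*)]
\item (Corollary~\ref{cor:length}) A generic complex matrix needs exactly $\lceil(n-1)/(m-1)\rceil$ factors if $m\le r$, exactly $r+1$ if $r\mid m$, and exactly $r+2$ otherwise. The same number is the least depth at which products of unitary factors fill a set of positive measure in $\mathrm U(n)$.
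\end{enumerate}

Sections~\ref{sec:networks} and~\ref{sec:admissible} set up the two devices. Sections~\ref{sec:first} and~\ref{sec:rest} treat $m\le r$, and Section~\ref{sec:large} treats $m\ge r$.

\section{Preliminaries: the two-factor theorem}

Index the blocks by $\Z_r=\Z/r\Z$. The \emph{transfer matrix} of $P$ is the $r\times r$ matrix whose $(x,y)$ entry counts the indices that $P$ takes from block $x$ to block $y$. We use the result of \cite{Yos} in the following form.

\begin{theorem}[{Yoshizawa \cite[Theorem~6.3]{Yos}}]
\label{thm:MS}
The sum of the squares of the entries of the transfer matrix of $P$ is at least $\gamma$. Equality holds exactly when every row and every column has $s$ entries $q+1$ and $r-s$ entries $q$.
\end{theorem}

The permutations giving equality are the Monarch permutations. Label the coordinates by pairs $(x,a)$, where $x\in\Z_r$ is the block and $0\le a<m$. The permutation
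\[
C:(x,a)\longmapsto(x+a,a)
\]
is a Monarch permutation. Its transfer matrix is the circulant one of \cite[Example~6.4]{Yos}.

We also use two standard facts about graphs \cite{Sch}. By Menger's theorem, the largest number of edge-disjoint directed paths from a vertex set $p$ to a sink is the least number of edges leaving a set that contains $p$ and not the sink. By K\H{o}nig's theorem, a regular bipartite graph is an edge-disjoint union of perfect matchings.

\section{Networks and the expected dimension}
\label{sec:networks}

Our inductions pass through products whose blocks have unequal sizes, so we begin with a notation that allows this.

\subsection{Networks}

\begin{definition}
A \emph{network} of depth $k$ is a finite family $N$ of \emph{wires} $w=(w(1),\dots,w(k))\in\Z_r^k$, with repetitions allowed. The pairs $(i,x)$, $x\in\Z_r$, are the \emph{nodes} of \emph{layer} $i$. A wire $w$ visits the nodes $(i,w(i))$ and contributes one \emph{edge} $(i,w(i))\to(i+1,w(i+1))$ for each $i<k$. The \emph{load} $\deg_Nv$ of a node $v$ is the number of wires visiting it. A \emph{rerouting} of $N$ is a network with the same edges, counted with multiplicity.

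Let $B_i\subset\R^{N\times N}$ be the algebra of matrices whose $(w,w')$ entry vanishes unless $w(i)=w'(i)$. We write $\dim N$ for the dimension of $\GL(B_k)\cdots\GL(B_1)$.
\end{definition}

A sequence $\bP$ defines a network with $n$ wires. Put $Q_i=P_{i-1}\cdots P_1$, and let the wire of an index $w$ record the blocks containing $Q_1w,\dots,Q_kw$. Then $B_i=Q_i^{-1}BQ_i$ and $\mM_\bP=Q_k\GL(B_k)\cdots\GL(B_1)$. Hence $\dim\mM_\bP=\dim N$. The edge multiplicities are the entries of the transfer matrices of the $P_i$.

For $h=(h_1,\dots,h_k)$ with $h_i\in\GL(B_i)$, the image of the differential of the product map, multiplied on the right by $(h_k\cdots h_1)^{-1}$, is
\begin{equation}
\label{eq:T}
T(h)=\sum_{i=1}^kg_iB_ig_i^{-1},\qquad g_i=h_k\cdots h_{i+1}.
\end{equation}
Thus $\dim N=\max_h\dim T(h)$. The maximum is attained for \emph{generic} $h$, that is, on a nonempty Zariski open set. Appending a layer gives
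\begin{equation}
\label{eq:rec}
T(h,h_{k+1})=h_{k+1}\bigl(T(h)+B_{k+1}\bigr)h_{k+1}^{-1}.
\end{equation}

\begin{lemma}[Upper bound]
\label{lem:upper}
Put $e(N)=\sum_{i\le k}\dim B_i-\sum_{i<k}\dim(B_i\cap B_{i+1})$. Then $\dim N\le\min\{|N|^2,e(N)\}$. Neither $\dim N$ nor $e(N)-\dim N$ decreases when a layer is appended.
\end{lemma}

\begin{proof}
Since $T(h)\supseteq B_k$, formula \eqref{eq:rec} shows that a new layer raises the dimension by an amount between $0$ and $\dim B_{k+1}-\dim(B_k\cap B_{k+1})$. At depth one, $\dim N=e(N)$.
\end{proof}

Here $\dim B_i$ is the sum of the squared loads in layer $i$, and $\dim(B_i\cap B_{i+1})$ is the sum of the squared edge multiplicities between layers $i$ and $i+1$. By Theorem~\ref{thm:MS}, the network of $\bP$ therefore satisfies
\begin{equation}
\label{eq:eN}
e(N)\le e_k,\quad\text{with equality exactly when every $P_i$ is a Monarch permutation.}
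\end{equation}

\subsection{Splitting a network}
We identify $p\in\Z_r^k$ with its set of nodes. Let $\rho_N(p)$ be the largest number of wires that visit at least one node of $p$, the maximum being taken over all reroutings of $N$.

\begin{lemma}[Splitting]
\label{lem:split}
Rerouting does not change $\dim N$. If $N=N'\sqcup N''$, then
\[
\dim N\ \ge\ \dim N'+\dim N''+2\sum_{p\in N''}\rho_{N'}(p).
\]
If $\rho_{N'}(p)=|N'|$ for all $p\in N''$, then for generic $h'$,
\[
T(h'\oplus I)=T_{N'}(h')\oplus T_{N''}(I)\oplus\R^{N'\times N''}\oplus\R^{N''\times N'}.
\]
\end{lemma}

\begin{proof}
Let $\tilde N$ be a rerouting of $N$. For $i<k$ choose a bijection $\pi_i:N\to\tilde N$ preserving the positions in layers $i$ and $i+1$. Put $\pi_k=\pi_{k-1}$, and use $\pi_k$ to identify the two index sets. Then $\tilde B_i=\pi_iB_i\pi_i^{-1}$, and $\sigma_i:=\pi_i^{-1}\pi_{i-1}$ lies in $\GL(B_i)$ for $i\ge2$. So the two product sets differ only by the right factor $\pi_1^{-1}$. We also note that the choice $h_i=\sigma_i$ gives $g_i=\pi_i$ in \eqref{eq:T}.

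Now let $N=N'\sqcup N''$ and $h=h'\oplus h''$. Each $B_i$ is the direct sum of its four blocks for this partition, and conjugation by $g_i$ preserves the blocks. So $T(h)$ is the direct sum of $T_{N'}(h')$, $T_{N''}(h'')$ and two off-diagonal spaces.

Take $h''=I$. For $p\in N''$, let $V_{i,p}\subset\R^{N'}$ be spanned by the wires with $w(i)=p(i)$. One off-diagonal space consists of the matrices whose column $p$ lies in $\sum_ig_i'V_{i,p}$ for each $p$. The other consists of those whose row $p$ lies in $\sum_i(g_i')^{-\top}V_{i,p}$ for each $p$. At the permutation matrices attached above to a rerouting of $N'$, both sums are spanned by the rerouted wires that meet $p$. Hence both have dimension at least $\rho_{N'}(p)$ for generic $h'$.

Finitely many generic conditions can be met at once. The bound therefore holds for all $p$ simultaneously, which gives the last assertion. For the same reason, all four summands have their maximal dimensions at a generic $(h',h'')$, which gives the inequality.
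\end{proof}

\section{Limits of conormal spaces}
\label{sec:admissible}

Let $Z(h)$ be the annihilator of $T(h)$ for the form $\tr(XY)$. The annihilator $B_i^\perp$ consists of the matrices whose $(w,w')$ entry vanishes whenever $w(i)=w'(i)$.

\begin{definition}
A subspace $Z\subseteq\R^{N\times N}$ is \emph{admissible} for $N$ if it contains a limit, in the Grassmannian, of spaces $Z(h)$ of the generic dimension $|N|^2-\dim N$.
\end{definition}

An admissible $Z$ certifies that $\dim N\ge|N|^2-\dim Z$.

\begin{lemma}
\label{lem:adm}
Let $N$ have depth $k$.
\begin{enumerate}[label=(\alph*)]
\item Every $Z(h)$ is admissible. Limits of admissible spaces are admissible, and so are their conjugates under $\GL(B_k)$.
\item If $Z$ is admissible and a layer is appended, then $Z\cap B_{k+1}^\perp$ is admissible for the longer network.
\item Let $N=N'\sqcup N''$, with $\rho_{N'}(p)=|N'|$ for all $p\in N''$. If $Z'$ is admissible for $N'$, then $Z'\oplus Z_{N''}(I)$ is admissible for $N$.
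\end{enumerate}
\end{lemma}

\begin{proof}
We pass to subsequences freely, since Grassmannians are compact.

(a) If generic points $h^j$ tend to $h$, any limit of the $Z(h^j)$ annihilates $T(h)$. The limits allowed in the definition form a compact set, which gives the second claim. Replacing $h_k$ by $gh_k$ conjugates $Z(h)$ by $g$, which gives the third.

(b) Suppose $Z\supseteq\lim Z(h^j)$. By \eqref{eq:rec}, $Z(h^j,I)=Z(h^j)\cap B_{k+1}^\perp$. A limit of these spaces is admissible by (a), and it lies in $Z\cap B_{k+1}^\perp$.

(c) Suppose $Z'\supseteq\lim Z(h^j)$. The map $h'\mapsto Z(h')$ is continuous on the open set where the dimension is generic. After a small perturbation, the last assertion of Lemma~\ref{lem:split} therefore applies to each $h^j$. Then $Z(h^j\oplus I)=Z(h^j)\oplus Z_{N''}(I)$, and we apply (a).
\end{proof}

\section{Small blocks: the first \texorpdfstring{$r$}{r} layers}
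\label{sec:first}

In this section and the next, $m\le r$. Then $\gamma=n$ and
\[
e_k=n\bigl(1+k(m-1)\bigr).
\]
We use networks with wires $(x,a)$, where $x\in\Z_r$ and $0\le a<m$. The wires with a given $a$ form \emph{lane} $a$. The wire $(x,a)$ has position $x$ in layer $r$. In each \emph{step} from one layer to the next, all wires of a lane advance by a common \emph{speed}, and the speeds of the $m$ lanes are $0,\dots,m-1$ in some order. Every such network is a rerouting of the network of $(C,\dots,C)$.

\subsection{A routing lemma}
Put $\bar r=r-1$, $j_1=\lceil\bar r/2\rceil$ and $j_2=\lfloor\bar r/2\rfloor$.

\begin{lemma}
\label{lem:route}
Let $1\le a\le\bar r$. Let $N$ be a network of depth $r$ whose edges in each step are $x\to x+c$, once for each $x\in\Z_r$ and $1\le c\le a$. If $a=2$, use the edges $x\to x-c$ instead in the last $j_2$ steps. Then $\rho_N(\mathbf0)=|N|=ar$, where $\mathbf0=(0,\dots,0)$.
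\end{lemma}

\begin{proof}
For $a=1$ every wire meets $\mathbf0$. Let $a\ge2$.

\emph{Reduction to two halves.} For nonnegative integer functions $\nu,\nu'$ on $\{1,\dots,\bar r\}$, write $\nu\to\nu'$ if some set of edges $x\to x+c$ of one step has the following properties. It contains all $a$ edges out of $0$ and no edge into $0$. At the other nodes it has out-degrees $\nu$ and in-degrees $\nu'$.

A chain $0\to\cdots\to\nu$ of length $j_1$ yields edge-disjoint paths from $\mathbf0$ to layer $j_1+1$, of which $\nu(x)$ end at $x$. Read the last $j_2$ steps backwards, and reflect $x\mapsto-x$ if $a\ge3$. Then a chain $0\to\cdots\to\nu'$ of length $j_2$ yields edge-disjoint paths from layer $j_1+1$ to $\mathbf0$. It suffices to find chains with
\begin{equation}
\label{eq:glue}
\nu(x)+\nu'(x)=2\quad(a=2),\qquad\qquad\nu(x)+\nu'(r-x)=a\quad(a\ge3).
\end{equation}
Indeed, extend the two families of paths to decompositions of the two halves into half-wires. At each middle node $x\ne0$, \eqref{eq:glue} lets us pair the halves so that every pair contains a chosen path. The wires through the middle node $0$ meet $\mathbf0$ already.

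\emph{The case $a=2$.} Edges of speed $2$ give $\one_{[1,2j]}\to\one_{[1,2j+2]}$ as long as $2j+2\le\bar r$. If $\bar r$ is even, take $\nu=\nu'=1$. If $\bar r$ is odd, take $\nu'=\one_{[1,\bar r-1]}$. In one more step, move $[1,\bar r-2]$ by $2$ and $\bar r-1$ by $1$. This gives $\nu=1+\one_{\{\bar r\}}$.

\emph{The chain for $a\ge3$.} For $1\le c\le a-1$, let $M_c$ be the rotation of $\{1,\dots,\bar r\}$ by $c$ modulo $\bar r$. Modulo $r$ its edges have speed $c$ or $c+1$, so they are available. The $M_c$ are pairwise disjoint perfect matchings, and they avoid the edges $x\to x+a$ with $1\le x\le\bar r-a$.

Write $aj=\kappa\bar r+y$ with $0\le y<\bar r$, and put
\[
\nu_j=\kappa+\one_{[1,y]}\quad(y\ne1),\qquad\qquad\nu_j=\kappa+\one_{\{2\}}\quad(y=1).
\]
We claim that $\nu_j\to\nu_{j+1}$ for $0\le j<j_1$. The edges out of $0$ contribute $\one_{[1,a]}$. We move the part $\nu_j-\kappa$ as follows.
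\begin{enumerate}[label=(\arabic*)]
\item If $y=1$, which forces $a<\bar r$, move $2$ to $a+1$ along $M_{a-1}$.
\item If $y\ne1$ and $y+a\le\bar r$, move $[1,y]$ with speed $a$.
\item If $y\ne1$ and $y+a=\bar r+1$, move $1$ along $M_1$ and $[2,y]$ along $M_{a-1}$. The image is $\{2\}\cup[a+1,\bar r]$.
\item If $y+a=\bar r+z$ with $2\le z\le a-1$, move $[1,z-1]$ along $M_1$ and $[z,y]$ along $M_{a-z+1}$. The image is $[1,z]\cup[a+1,\bar r]$.
\end{enumerate}
The constant part $\kappa$ is carried by $\kappa$ unused matchings $M_c$. There are enough of these. Since $j<\bar r/2$, we have $\kappa<a/2$, hence $\kappa\le a-2$, which suffices in (1) and (2). In (3) and (4),
\[
(\kappa+1)\bar r<a(j+1)\le a(\bar r+1)/2\le(a+1)\bar r/2.
\]
So $\kappa\le\lfloor a/2\rfloor-1\le a-3$, which suffices there. This proves the claim.

\emph{Matching the halves for $a\ge3$.} Let $y_1,y_2$ be the values of $y$ at $j_1,j_2$. Since $aj_1+aj_2=a\bar r$, the pair $\nu=\nu_{j_1}$, $\nu'=\nu_{j_2}$ satisfies \eqref{eq:glue} unless $y_1=1$ or $y_2=1$. If $\bar r$ is even, then $\bar r\ge4$ and $y_1=y_2\in\{0,\bar r/2\}$, so neither happens. If $\bar r$ is odd, then $2y_1\equiv a\equiv-2y_2\pmod{\bar r}$. As $3\le a\le\bar r$, the only exception is $y_2=1$ with $a=\bar r-2$. In that case $\nu'=\nu_{j_2}=\kappa+\one_{\{2\}}$ with $2\kappa+1=a$. Take one more step from $\nu'$, moving $2$ to $\bar r$ with speed $a$ and the constant part along $\kappa$ matchings. This gives $\nu=\kappa+1-\one_{\{r-2\}}$, and \eqref{eq:glue} holds.
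\end{proof}

\subsection{An admissible space at depth \texorpdfstring{$r$}{r}}
Write $\xi_{ab}(x,y)$ for the entry of $\xi$ in row $(x,a)$ and column $(y,b)$. Thus $\xi(x,y)$ is an $m\times m$ block. Put
\[
Z_{\mathrm{diag}}=\{\xi:\ \xi(x,x)=0\text{ and }\xi(x,y)\text{ is diagonal for all }x,y\},\qquad\dim Z_{\mathrm{diag}}=n(r-1).
\]
In the first $r-1$ steps we give lane $a$ the speed $a$, with one exception. If $m\ge3$, lanes $0,1,2$ have speeds $1,2,0$ in the last $j_2$ of these steps.

\begin{proposition}
\label{prop:first}
The space $Z_{\mathrm{diag}}$ is admissible for this network of depth $r$. Consequently $\dim\mM_{(C,\dots,C)}=e_k$ for $k\le r$.
\end{proposition}

\begin{proof}
The wires of one lane visit disjoint sets of nodes. So for a single lane, $Z(I)$ is the space of matrices with zero diagonal. Add the lanes in increasing order. If $p$ is a wire of lane $a\ge1$, relabel each node $(i,x)$ as $(i,p(i)-x)$. Then $p$ becomes $\mathbf0$, and lanes $0,\dots,a-1$ become the network of Lemma~\ref{lem:route}. Lemma~\ref{lem:adm}(c) and induction give the first assertion. The dimension at depth $r$ is therefore at least $n^2-n(r-1)=e_r$. Lemma~\ref{lem:upper} and \eqref{eq:eN} give the second assertion.
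\end{proof}

\section{Small blocks: the remaining layers}
\label{sec:rest}

Put $d=m-1$ and fix $1\le\ell\le\lceil(r-1)/d\rceil$. We append $\ell$ layers to the network of Proposition~\ref{prop:first}. We shall show that they impose $n\tau$ independent conditions on an admissible space, where
\[
\tau=\min\{\ell d,\ r-1\}.
\]
Call lanes $0$ and $d$ \emph{outer}, and the others \emph{inner}.

\subsection{Moving the unknowns to the outer lanes}
For an \emph{offset} $t\in\Z_r$, put
\[
\xi_{ab}[t]=\bigl(\xi_{ab}(y+t,y)\bigr)_{y\in\Z_r}\in\R^r.
\]

\begin{lemma}
\label{lem:W}
At depth $r$ there is an admissible space $W$ of dimension $n(r-1)$ of the following form. It has free coordinates $F[t],G[t],z_b[t]\in\R^r$, for $t\ne0$ and $b$ inner, and we set these vectors to zero for $t=0$. Its elements satisfy
\[
\xi_{d0}[t]=F[t],\qquad\xi_{0d}[t]=G[t],\qquad\xi_{0b}[t]=\xi_{db}[t]=z_b[t].
\]
Each $\xi_{aa}[t]$ is a linear function of $U[t]:=(F[t],G[t])$, and all other entries vanish.
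\end{lemma}

\begin{proof}
Let $E_{ab}$ denote the $m\times m$ matrix units. The diagonal matrices are spanned by $I$, $E_{dd}$ and the $E_{bb}$ with $b$ inner. Conjugation by $I+\omega\sum_{0<b<d}E_{0b}$ fixes $I$ and $E_{dd}$, and sends $E_{bb}$ to $E_{bb}+\omega E_{0b}$. Apply it at every node of layer $r$ and let $\omega\to\infty$. By Lemma~\ref{lem:adm}(a), we obtain an admissible space whose blocks $\xi(x,y)$, $x\ne y$, range independently over the span of $I$, $E_{dd}$ and the $E_{0b}$.

Next choose distinct reals $\lambda_x$. Conjugate by the element of $\GL(B_r)$ whose block $\phi_x$ is the identity on the inner lanes and is $\begin{psmallmatrix}1&\lambda_x\\1&\lambda_x+1\end{psmallmatrix}$ on lanes $0,d$. Then $\phi_xE_{0b}\phi_y^{-1}=E_{0b}+E_{db}$. The matrix $\phi_x\bigl(\eta(I-E_{dd})+\eta'E_{dd}\bigr)\phi_y^{-1}$ is diagonal apart from its $(d,0)$ and $(0,d)$ entries, which are
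\[
(\lambda_y+1)\eta-(\lambda_x+1)\eta'\qquad\text{and}\qquad-\lambda_y\eta+\lambda_x\eta'.
\]
These two forms in $(\eta,\eta')$ have determinant $\lambda_x-\lambda_y\ne0$, so they can serve as coordinates.
\end{proof}

\subsection{The limiting equations}
Number the new steps $i=0,\dots,\ell-1$, so that step $i$ starts at layer $r+i$. Lane $a$ gets the speed $v_i(a)=a$, with one exception. In the \emph{resonant case} $\ell d=r$, which forces $d,\ell\ge2$, lanes $d-1$ and $d$ exchange speeds in step $0$. Put
\[
X_i(a)=\sum_{j<i}v_j(a),\qquad d_i=v_i(d),\qquad D_i=X_i(d).
\]
The wire $(x,a)$ has position $x+X_i(a)$ in layer $r+i$. In all cases $\tau=\min\{D_\ell,r-1\}$.

To each step $i$ and speed $c\in[0,d]$ attach a pair of reals $(\alpha_{i,c},\beta_{i,c})$. The pairs belonging to the outer lanes are fixed:
\[
(\alpha_{i,0},\beta_{i,0})=(1,0),\qquad(\alpha_{i,d_i},\beta_{i,d_i})=(0,1).
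\]
The others are free parameters. For each $i$ and each pair of lanes $a\ne b$, put $c=v_i(a)$ and $t=X_{i+1}(b)-c$, and consider the equation
\begin{equation}
\label{eq:lim}
\alpha_{i,c}\,\xi_{0b}[t]+\beta_{i,c}\,\xi_{db}[t-D_i]=\theta\,\Sigma\,\xi_{aa}[v_i(b)-c].
\end{equation}
Here $\Sigma$ is the cyclic shift $(\Sigma f)_y=f_{y+X_i(b)-X_i(a)}$. The scalar $\theta$ is $\alpha_{i,c}$ if $b=0$, is $\beta_{i,c}$ if $b=d$, and is $0$ if $b$ is inner.

\begin{lemma}
\label{lem:eqs}
For every choice of the free parameters, the space of $\xi\in W$ satisfying all the equations \eqref{eq:lim} is admissible at depth $r+\ell$.
\end{lemma}

\begin{proof}
Let $W_i\subseteq W$ be cut out by the equations of the steps before $i$. Assume that $W_i$ is admissible at depth $r+i$. Let $Y\in B_{r+i}$ have the block
\[
\sum_{0<a<d}\bigl(\alpha_{i,v_i(a)}E_{a0}+\beta_{i,v_i(a)}E_{ad}\bigr)
\]
at every node, and put $h=I+\varepsilon Y$. By Lemma~\ref{lem:adm}, $hW_ih^{-1}\cap B_{r+i+1}^\perp$ is admissible at the next depth. So is any limit of these spaces along a sequence $\varepsilon\to0$. It suffices to show that such a limit lies in $W_{i+1}$.

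Consider wires $(x,a)$ and $(y,b)$, $a\ne b$, that meet in layer $r+i+1$. Membership in $B_{r+i+1}^\perp$ forces the corresponding entry of
\[
h\xi h^{-1}=\xi+\varepsilon(Y\xi-\xi Y)+O(\varepsilon^2)
\]
to vanish. In layer $r+i$ the wire $(x,a)$ has position $y+t$. The outer wires at that node are $(y+t,0)$ and $(y+t-D_i,d)$.

If $a$ is outer, the limiting condition is that the entry of $\xi$ vanishes. This is \eqref{eq:lim}, by the choice of the fixed pairs.

If $a$ is inner, the entry of $\xi$ vanishes on all of $W$. We divide by $\varepsilon$, and the limiting condition is that the entries of $Y\xi$ and $\xi Y$ agree. The entry of $Y\xi$ is the $y$th component of the left side of \eqref{eq:lim}. Row $(x,a)$ of $\xi$ is supported on lane $a$. So only one term contributes to $\xi Y$, that of the wire of lane $a$ sharing a node with $(y,b)$ in layer $r+i$. This gives the right side.
\end{proof}

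\subsection{The rank of the limiting equations}

\begin{lemma}
\label{lem:rank}
For generic parameters, the system \eqref{eq:lim} has rank at least $n\tau$ on $W$.
\end{lemma}

\begin{proof}
The equations for an inner $b$ involve only $z_b$, and those for $b\in\{0,d\}$ involve only $F$ and $G$. We show that the first kind has generic rank at least $r\tau$ for each $b$, and the second kind at least $2r\tau$. The total is $(d+1)r\tau=n\tau$. Each bound says that some minor is a nonzero polynomial in the parameters. We may therefore use a different specialization for each minor, and for each factor of a minor.

\emph{Inner $b$.} The equations are
\[
\alpha_{i,c}\,z_b[X_{i+1}(b)-c]+\beta_{i,c}\,z_b[X_{i+1}(b)-c-D_i]=0,\qquad c\ne v_i(b).
\]
Specialize the free pairs to $(1,0)$ for $c<v_i(b)$ and to $(0,1)$ for $c>v_i(b)$. For $i\ge1$ the fixed pairs follow the same rule. For $i=0$ the two values give the same equation, since $D_0=0$. As $D_{i+1}\le D_i+d$, step $i$ forces $z_b[t]=0$ for
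\[
X_i(b)<t\le X_{i+1}(b)\qquad\text{and for}\qquad X_{i+1}(b)-D_{i+1}\le t<X_i(b)-D_i.
\]
Hence $z_b$ vanishes on the interval $[X_\ell(b)-D_\ell,\,X_\ell(b)]$. Its $D_\ell+1$ integers represent at least $\tau$ nonzero residues modulo $r$. So the rank is at least $r\tau$.

\emph{Outer $b$.} For $1\le t\le\tau$ write $t=D_i+j$ with $1\le j\le d_i$. Take \eqref{eq:lim} with $b=0$, $c=j$, and then with $b=d$, $c=d_i-j$. This gives
\begin{align*}
(F_t)&\qquad\beta_{i,j}\,F[-t]+\alpha_{i,j}\,\Lambda_t\,U[-j]=0,\\
(G_t)&\qquad\alpha_{i,d_i-j}\,G[t]+\beta_{i,d_i-j}\,\Lambda_t'\,U[j]=0,
\end{align*}
where the linear maps $\Lambda_t,\Lambda_t'$ do not depend on the free parameters. The second terms are absent when $j=d_i$. Call $F[-t]$ and $G[t]$ the \emph{pivots} of these equations, and call $(i,j)$ and $(i,d_i-j)$ their \emph{labels}. Keep only the unknowns that are pivots. We must show that the resulting square matrix of order $2r\tau$ is generically invertible.

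It suffices to make this matrix block triangular in such a way that, within each diagonal block, no $F$-equation has the same label as a $G$-equation. For a given block we can then assign $(0,1)$ to its $F$-labels and $(1,0)$ to its $G$-labels. This agrees with the fixed pairs and turns the block into the identity. There are three cases.

\emph{Case 1: $d\nmid r$.} Here $D_i=id$, so $t\equiv j\pmod d$. Represent offsets by integers in $[1,r-1]$. The two offsets occurring in an equation are then congruent modulo $d$. So the matrix is block diagonal, with one block for each class $\delta$ modulo $d$. In this block the speed in an $F$-label is congruent to $r-\delta$, and the speed in a $G$-label is congruent to $-\delta$. These differ.

\emph{Case 2: $d\mid r$ and $\ell d\le r-d$.} Second terms involve only the offsets $\pm j$ with $1\le j<d$. As $r-j>\tau$, the only pivots at these offsets are $F[-j]$ and $G[j]$. Each of the equations $(F_j)$ and $(G_j)$ thus involves only its own pivot. The matrix is block triangular, with one vector equation in each diagonal block.

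\emph{Case 3: $\ell d=r$.} Now $\tau=r-1$, $d_0=d-1$ and $D_{\ell-1}=r-1-d$. Second terms again involve only the offsets $\pm j$ with $1\le j<d$, and these are distinct because $r\ge2d$. An equation with its pivot at any other offset is a diagonal block by itself. The remaining equations are the following.
\[
\begin{array}{c|c|c|c}
\text{equation}&\text{offset of pivot}&\text{label}&\text{offset of second term}\\\hline
(F_j)&-j&(0,j)&-j\\
(G_j)&j&(0,d-1-j)&j\\
(F_{r-j})&j&(\ell-1,d+1-j)&-(d+1-j)\\
(G_{r-j})&-j&(\ell-1,j-1)&d+1-j
\end{array}
\]
In the last two rows the second term is absent for $j=1$. So these equations split into blocks with offset sets $\{1\}$, $\{-1\}$, and $\{-j,\,d+1-j\}$ for $2\le j<d$. In each of the first two blocks, the two equations come from different steps. In the block $\{-j,\,d+1-j\}$, both $F$-labels have speed $j$, while the $G$-labels have speeds $j-2$ and $j-1$. The condition on labels holds in every block.
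\end{proof}

\begin{proposition}
\label{prop:small}
If $m\le r$, then $\dim\mM_{(C,\dots,C)}=\min\{n^2,e_k\}$ for every $k\ge2$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:first} covers $k\le r$. For $k=r+\ell$ with $\ell$ as above, Lemmas~\ref{lem:eqs} and~\ref{lem:rank} give the lower bound
\[
n^2-n(r-1)+n\tau=\min\{n^2,e_{r+\ell}\}.
\]
At $\ell=\lceil(r-1)/d\rceil$ this is $n^2$, and further layers cannot lower the dimension. Lemma~\ref{lem:upper} gives the matching upper bound.
\end{proof}

\section{Large blocks}
\label{sec:large}

Now let $m\ge r$. Call a network \emph{simple} if no edge is repeated. Let $K$ be a network containing each possible edge exactly once, and let $qK$ be the union of $q$ copies of it. Then $|K|=r^2$. Proposition~\ref{prop:small}, applied with blocks of size $r$, gives $\dim K=r^4$ at every depth $k\ge r+1$. By Theorem~\ref{thm:MS}, the network of any sequence of Monarch permutations is a rerouting of $qK\sqcup\Gamma$, where $\Gamma$ is simple and has all loads equal to $s$.

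\subsection{A cut inequality}
For a set $S$ of nodes, put
\[
\partial_N(S)=\sum_{v\in S}\deg_Nv-\#\{\text{edges of $N$ with both ends in }S\}.
\]
This counts the maximal runs of wires inside $S$. It is therefore additive in $N$, and it is at least the number of wires meeting $S$. Expanding the squares in $e(N)$ gives
\begin{equation}
\label{eq:inc}
e(N\sqcup\{p\})=e(N)+2\partial_N(p)+1.
\end{equation}

\begin{lemma}
\label{lem:cut}
Let $k\ge r+1$ and $q\ge1$, and let $N=qK\sqcup\Gamma$ with $\Gamma$ any simple network. For every $p\in\Z_r^k$,
\[
\rho_N(p)\ge\min\bigl\{|N|,\ (q-1)r^2+1+k(r-1)+\partial_\Gamma(p)\bigr\}.
\]
\end{lemma}

\begin{proof}
Join the last node of each wire to a sink by an edge. Then $\partial_N(S)$ is the number of edges leaving $S$. Edge-disjoint paths from $p$ to the sink extend to a rerouting in which they lie on distinct wires: at each node, complete the pairing of incoming and outgoing edges arbitrarily. So Menger's theorem gives $\rho_N(p)\ge\min_{S\supseteq p}\partial_N(S)$.

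We have $\partial_K(p)=1+k(r-1)\ge r^2$. It suffices to prove, for every $S\supseteq p$, that
\begin{equation}
\label{eq:cut}
\partial_K(S)+\partial_\Gamma(S)\ge\min\bigl\{r^2+|\Gamma|,\ \partial_K(p)+\partial_\Gamma(p)\bigr\}.
\end{equation}
Indeed, the case $\Gamma=\emptyset$ then shows that each further copy of $K$ contributes at least $r^2$.

If $S$ contains a whole layer, every wire meets $S$ and \eqref{eq:cut} holds. Otherwise let $A=S\setminus p$ have $u_i\le r-2$ nodes in layer $i$. Counting edges in $K$ gives
\begin{equation}
\label{eq:K}
2\bigl(\partial_K(S)-\partial_K(p)\bigr)=r(u_1+u_k)+\sum_{i<k}\Delta_i,\qquad\Delta_i=(r-2)(u_i+u_{i+1})-2u_iu_{i+1}.
\end{equation}
Suppose that $\Gamma$ has $f$ edges inside $A$ and $f'$ edges between $A$ and $p$. Then $2\sum_{v\in A}\deg_\Gamma v\ge2f+f'$. Since $\Gamma$ is simple, it follows that
\[
2\bigl(\partial_\Gamma(S)-\partial_\Gamma(p)\bigr)\ge-f'\ge-\sum_{i<k}(u_i+u_{i+1}).
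\]
So \eqref{eq:cut} holds if $\Delta_i\ge u_i+u_{i+1}$ for all $i$. This inequality is true when $u_i,u_{i+1}\le r-3$, and also when $u_iu_{i+1}=0$.

In the remaining case, for some $i$, one of $u_i,u_{i+1}$ equals $r-2$ and the other is positive. By simplicity, at most $(r-1-u_i)(r-1-u_{i+1})\le r-2$ wires of $\Gamma$ avoid $S$. Hence $\partial_\Gamma(S)\ge|\Gamma|-(r-2)$. On the other hand, $\Delta_j\ge(r-2)|u_j-u_{j+1}|$ for all $j$. So the right side of \eqref{eq:K} is at least $2(r-2)\max_ju_j=2(r-2)^2$. Thus $\partial_K(S)\ge r^2+(r-2)^2\ge r^2+r-2$, and \eqref{eq:cut} follows.
\end{proof}

\subsection{Adding the remaining wires}

\begin{proposition}
\label{prop:large}
Let $m\ge r$, and let every $P_i$ be a Monarch permutation. Then $\dim\mM_\bP=e_k$ for $k\le r+1$, and $\dim\mM_\bP=n^2$ for $k\ge r+2$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:upper} it suffices to treat $k=r+1$ and $k=r+2$, since a shorter sequence can be extended by Monarch permutations and a longer one can be truncated. Lemma~\ref{lem:cut} gives $\rho_{jK}(p)=|jK|$ for all $j\ge1$ and all $p$. Lemma~\ref{lem:split} and induction then give $\dim qK=|qK|^2$.

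We add the wires of a suitable rerouting of $\Gamma$ one at a time. Let $p$ be the next wire, let $\Gamma'$ consist of the wires already added, and put $N'=qK\sqcup\Gamma'$. Lemma~\ref{lem:split} says that
\begin{equation}
\label{eq:add}
\dim(N'\sqcup\{p\})\ge\dim N'+2\rho_{N'}(p)+1.
\end{equation}

\emph{Depth $r+2$.} By K\H{o}nig's theorem we may reroute $\Gamma$ into $s$ lanes, each consisting of $r$ node-disjoint wires. Add the wires lane by lane. Suppose $p$ is preceded by $a$ full lanes and by $b\le r-1$ wires of its own lane. It shares no edge with them, so $\partial_{\Gamma'}(p)=(r+2)a$. The second term of the minimum in Lemma~\ref{lem:cut} is then
\[
qr^2+r-1+(r+2)a\ \ge\ qr^2+ar+b=|N'|.
\]
Thus $\rho_{N'}(p)=|N'|$, and \eqref{eq:add} preserves the equality $\dim N'=|N'|^2$.

\emph{Depth $r+1$.} Now $\partial_K(p)=r^2$ and $e(qK)=|qK|^2$. If $\partial_{\Gamma'}(p)\le|\Gamma'|$, Lemma~\ref{lem:cut} gives $\rho_{N'}(p)\ge\partial_{N'}(p)$. By \eqref{eq:inc} and \eqref{eq:add}, the equality $\dim N'=e(N')$ is then preserved. It remains to arrange that $\partial_{\Gamma'}(p)\le|\Gamma'|$ at every stage.

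Split the part of $\Gamma$ on layers $2,\dots,r+1$ into lanes $0,\dots,s-1$ as before. We distribute the edges of the first step among the lanes in decreasing order. When lane $a$ is treated, each node of layer $2$ has $a+1$ unassigned edges. Choose a node $v$ of layer $1$ with the largest number $\mu$ of unassigned edges. These end at distinct nodes, so we can give all of them to lane $a$. Complete the other $r-\mu$ wires of that lane by arbitrary unassigned edges.

Now add the lanes in increasing order, starting each lane with its $\mu$ wires through $v$. Let $p$ lie in lane $a$ and be preceded by $b$ wires of that lane. The load in $\Gamma'$ of its first node is $b$ if $b<\mu$, and is at most $\mu-1<b$ otherwise. Its other $r$ nodes have load $a$. Hence $\partial_{\Gamma'}(p)\le ar+b=|\Gamma'|$.
\end{proof}

\section{The Monarch--Schur theorem at every depth}

\subsection{The dimension formula}

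\begin{theorem}
\label{thm:main}
Let $r,m,k\ge2$, $n=rm$, and $m=qr+s$ with $0\le s<r$. Put $\gamma=m^2+s(r-s)$ and $e_k=krm^2-(k-1)\gamma$.
\begin{enumerate}[label=(\alph*)]
\item We have
\[
\max_\bP\dim\mM_\bP=\min\{n^2,e_k\},
\]
and the maximum is attained by $\bP=(C,\dots,C)$. Equivalently, the least dimension of $\ker D\Phi_\bP$, over all $\bP$ and all invertible factors, is $\max\{(k-1)\gamma,\ krm^2-n^2\}$.
\item If $m\ge r$, every sequence of Monarch permutations attains the maximum.
\item If $e_k\le n^2$, every sequence attaining the maximum consists of Monarch permutations. In particular, for $m\ge r$ and $k\le r+1$, the optimal sequences are exactly the sequences of Monarch permutations.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} and \eqref{eq:eN} give the upper bound in (a) and the first statement of (c). Proposition~\ref{prop:small} shows that the bound is attained when $m\le r$. Proposition~\ref{prop:large} shows this when $m\ge r$, and proves (b). The last statement follows because $e_k$ increases with $k$ and $e_{r+1}=n^2-rs(r-s)$.
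\end{proof}

\begin{example}[Order six]
For $r=m=6$ and $k=2,\dots,7$, the maximal dimensions are $396$, $576$, $756$, $936$, $1116$ and $1296=36^2$. At $k=7$ the differential is surjective at a generic point. It is surjective at no point whose factors are permutation matrices, since there is no affine plane of order six.
\end{example}

\begin{example}[Two-factor optimality need not persist]
\label{ex:bad}
Let $r=4$ and $m=2$, and let $P$ be the direct sum of two Monarch permutations for $r=m=2$. Its transfer matrix has entries $0$ and $1$, so $P$ is a Monarch permutation. Every product built from $P$ is block diagonal with two $4\times4$ blocks. Hence $\dim\mM_{(P,P,P)}\le32$, whereas $\dim\mM_{(C,C,C)}=40$. So the hypothesis $m\ge r$ cannot be dropped from Theorem~\ref{thm:main}(b).
\end{example}

\subsection{Generic factorization length}

\begin{corollary}
\label{cor:length}
Put
\[
k_*=\begin{cases}\lceil(n-1)/(m-1)\rceil&\text{if }m\le r,\\ r+1&\text{if }r\mid m,\\ r+2&\text{if }m>r\text{ and }r\nmid m.\end{cases}
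\]
\begin{enumerate}[label=(\alph*)]
\item The products $L_{k_*}C\cdots CL_1$ contain a Zariski open dense subset of $\C^{n\times n}$ when the blocks are complex. They contain a nonempty open subset of $\R^{n\times n}$ when the blocks are real, and of $\mathrm U(n)$ when the blocks are unitary.
\item With fewer than $k_*$ factors, the products form a set of measure zero in each of the three settings, whatever the permutations.
\item Every invertible complex matrix is such a product with $2k_*-1$ factors.
\end{enumerate}
\end{corollary}

\begin{proof}
The number $k_*$ is the least $k$ with $e_k\ge n^2$. For $m\le r$ this follows from $e_k=n(1+k(m-1))$. For $m\ge r$ it follows from $e_{r+1}=n^2-rs(r-s)$ and Proposition~\ref{prop:large}.

Real tuples and unitary tuples are both Zariski dense in $\GL_m(\C)^{rk}$. At such a tuple, the complex differential is the complexification of the real one. So the maximal rank is the same in the three settings. Part (a) now follows from Theorem~\ref{thm:main}, the submersion theorem, and the constructibility of the complex image. Part (b) follows from Sard's theorem.

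For (c) we use a standard argument, as in \cite{YL}. Let $\Omega\subset\GL_n(\C)$ be a Zariski open dense set of products of length $k_*$. For invertible $M$, the sets $\Omega$ and $M\Omega^{-1}$ meet, so $M\in\Omega\Omega$. The two block-diagonal factors in the middle merge into one.
\end{proof}

\begin{remark}
For $r=m$, Theorem~\ref{thm:main}(b) allows $C$ to be replaced by the exchange of the two factors of $\C^m\otimes\C^m$. Up to a final permutation, the unitary products are then the alternating products of controlled gates studied in \cite{CY}. Thus $m+1$ is exactly the length at which these first have positive measure. This does not supersede \cite[Theorem~4]{CY}, which uses longer products but reaches every unitary matrix.
\end{remark}

We have shown that, for well-chosen permutations, the gauges between adjacent factors account for the whole generic kernel until the products have full dimension. We leave the following questions open.
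\begin{enumerate}[label=(\arabic*)]
\item For $m<r$, which sequences of Monarch permutations are optimal?
\item How many factors are needed for every invertible complex matrix? By Corollary~\ref{cor:length}, the answer lies between $k_*$ and $2k_*-1$.
\item What is the maximal dimension when the blocks have unequal sizes? Sections~\ref{sec:networks} and~\ref{sec:admissible} apply to that case, but our routings use equal blocks.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AOP} H.~Abo, G.~Ottaviani and C.~Peterson, \emph{Induction for secant varieties of Segre varieties}, Trans. Amer. Math. Soc. \textbf{361} (2009), 767--792.

\bibitem{AH} J.~Alexander and A.~Hirschowitz, \emph{Polynomial interpolation in several variables}, J. Algebraic Geom. \textbf{4} (1995), 201--222.

\bibitem{BR} R.~H.~Bruck and H.~J.~Ryser, \emph{The nonexistence of certain finite projective planes}, Canad. J. Math. \textbf{1} (1949), 88--93.

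\bibitem{CY} L.~Chen and L.~Yu, \emph{Decomposition of bipartite and multipartite unitary gates into the product of controlled unitary gates}, arXiv:1501.02708.

\bibitem{Cle} W.~R.~Clements, P.~C.~Humphreys, B.~J.~Metcalf, W.~S.~Kolthammer and I.~A.~Walmsley, \emph{An optimal design for universal multiport interferometers}, arXiv:1603.08788.

\bibitem{Dao} T.~Dao et al., \emph{Monarch: expressive structured matrices for efficient and accurate training}, arXiv:2204.00595.

\bibitem{GS} M.~Gorbunov, N.~Yudin, V.~Soboleva, A.~Alanov, A.~Naumov and M.~Rakhuba, \emph{Group and Shuffle: efficient structured orthogonal parametrization}, arXiv:2406.10019.

\bibitem{JK} J.-H.~Ju and T.~Kim, \emph{Structured matrix factorization length}, arXiv:2606.07407.

\bibitem{KD} S.~P.~Kumar and I.~Dhand, \emph{Optimal modular architectures for universal linear optics}, arXiv:2001.02012.

\bibitem{Lin} B.~Lindstr\"om, \emph{On the vector representations of induced matroids}, Bull. London Math. Soc. \textbf{5} (1973), 85--90.

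\bibitem{Sch} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

\bibitem{YL} K.~Ye and L.-H.~Lim, \emph{Every matrix is a product of Toeplitz matrices}, Found. Comput. Math. \textbf{16} (2016), 577--598.

\bibitem{Yos} S.~Yoshizawa, \emph{The geometry of Monarch matrix approximation: relative position, gauge kernels, and Bruhat combinatorics}, arXiv:2610.02226.

\end{thebibliography}

\end{document}
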